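# Convergence Rate of Incremental Methods Between Gradient and Newton: A Tight Tradeoff Between Cycles and State Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental method minimizes a finite sum by visiting one component at a time and carrying a state to the next. The incremental gradient method carries a vector in $\mathbb R^n$. The incremental Newton method carries an $n\times n$ matrix and in return is insensitive to the condition number $\kappa$. We determine, up to polylogarithmic factors, what is achievable with every state size in between. For convex quadratic components and a state of $s$ bits, $n\le s\le n^2$, the optimal number of cycles for reducing the distance to the solution by a factor $\varepsilon\ge 4^{-n^2/s}$ is $\min\{\sqrt\kappa\log(1/\varepsilon),\,n^2/s\}$. The lower bound allows randomization, adaptive orders and unlimited computation on each component. In the worst case, therefore, partial curvature information gives no substantial acceleration until almost as many bits have been transmitted as the whole Hessian contains. The proof uses a least squares problem built from a short cycle of random unitary matrices. We construct a look-ahead energy that is unchanged by whatever a method learns in one visit, and bound its drift between visits by polynomial extrapolation.

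## 1. Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12x^TP_ix-q_i^Tx,\qquad P_i\succeq0. \tag{1.1}$$
It describes least squares estimation when the data are divided among $m$ blocks or $m$ agents. We normalize the problem so that its solution $x^*$ and its Hessians satisfy
$$\sum_{i=1}^m\|P_i\|\le1,\qquad P:=\sum_{i=1}^mP_i\succeq\kappa^{-1}I,\qquad\|x^*\|\le1. \tag{1.2}$$

Gürbüzbalaban, Ozdaglar and Parrilo [10] compared two methods that cycle through the components. The *incremental gradient* (IG) method updates $x\leftarrow x-\alpha_k\nabla f_i(x)$. The *incremental Newton* (IN) method multiplies this step by the inverse of a running average of Hessians. They showed that both approach $x^*$ at rate $O(1/k)$ in the number $k$ of cycles. IG must be tuned to the strong convexity constant, and its bound depends on the Lipschitz constant. IN needs no such tuning, and its asymptotic bound is free of the Lipschitz constant. On quadratics a version of IN even terminates in one cycle [9]. The price is that a matrix, rather than a vector, travels from each component to the next.

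It is natural to try to pay part of this price for part of the benefit, by using limited-memory, sketched or quantized Hessians. We ask how much any such method can gain.

An *$s$-bit incremental method* visits every component once per cycle. At each visit it writes a string of $s$ bits, called the state. The state is an arbitrary measurable function of the visited component, all earlier states and a random seed. The order of the visits and the final output $\hat x$ are arbitrary measurable functions of the earlier states and the seed. Algorithms with $s$ bits of memory are a special case, as are distributed algorithms in which each agent broadcasts $s$ bits per round.

Let $k^*=k^*(n,m,\kappa,s,\varepsilon)$ be the least number of cycles in which such a method achieves $\|\hat x-x^*\|\le\varepsilon$, with probability at least $2/3$, on every problem (1.1)–(1.2). Our main result, Theorem 3.3, is
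$$k^*=\tilde\Theta\Big(\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \frac{n^2}{s}\Big\}\Big) \tag{1.3}$$
for $n\le s\le n^2$ and $4^{-n^2/s}\le\varepsilon\le1/4$, provided $m$ and $\kappa$ exceed a fixed power of $\log n$. Thus one of two simple strategies is always nearly optimal: use accelerated gradient steps, or transmit the entire Hessian.

The closest earlier work is that of Arjevani and Shamir [1]. They proved that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed by distributed methods satisfying a span assumption, and that unrestricted methods need $\Omega(n^2)$ bits if there is only one round. They asked for unrestricted lower bounds with many rounds. Dagan, Kur and Shamir [5] proved a quadratic memory bound for one pass over a linear system, and Sharan, Sidford and Valiant [19] proved a memory–sample tradeoff for independent Gaussian equations. The total number of communicated bits was studied by Tsitsiklis and Luo [21] and more recently in [7, 22]. Lower bounds for matrix–vector queries appear in [3, 6, 18], and memory–query tradeoffs for nonsmooth problems in [13, 15]. These oracle bounds restrict how the data may be accessed. We refer to [2] for background on incremental methods.

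The difficulty in (1.3) lies between its endpoints. Take $\kappa=n$, $s=n^{3/2}$ and $\varepsilon=1/4$. Then (1.3) says that about $\sqrt n$ cycles are needed, so a state holding $\sqrt n$ vectors is no better than a state holding a few. A lower bound on total communication cannot show this, because an accelerated method sends only $\tilde O(n^{3/2})$ bits over each link during its whole run. A chain of $\sqrt\kappa$ random blocks cannot show it either, because such an instance is described by $n^2/\sqrt\kappa=n^{3/2}$ numbers. Standard pointer chasing arguments lose a factor equal to the number of rounds, and for random functions this loss is real [12, 16]. Our argument avoids the loss by exploiting conservation of energy under unitary maps.

Several ingredients have precedents. The disclosure procedure in Appendix A adapts the density-restoring partitions of [8], which were applied to pointer chasing in [12]. The energy identities in Section 4.2 are of the kind used for characteristic functions of contractions [20]. Appendix B establishes a tensor product expander property in the sense of [11]. Extrapolation by Markov's inequality is a standard form of the polynomial method; see [4] for its use with random matrices.

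**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal and all logarithms are natural. Constants in $O(\cdot)$ are absolute, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nm\kappa)$. The dimension $n$ is assumed to exceed a sufficiently large absolute constant.

## 2. Preliminaries

The first lemma is the concentration inequality of Meckes and Meckes [14], applied to a Lipschitz extension of $\varphi$.

**Lemma 2.1.** *Let $V=(V_1,\dots,V_t)$ consist of independent Haar unitary matrices, each of size at least $d_0$. Let the real function $\varphi$ be $L$-Lipschitz on a measurable set $\mathcal A$, in the metric $(\sum_j\|V_j-V_j'\|_F^2)^{1/2}$. Then there is a number $a$ such that*
$$\mathbb P\big(V\in\mathcal A,\ |\varphi(V)-a|>u\big)\le2\exp(-c_0d_0u^2/L^2),\qquad u>0,$$
*where $c_0>0$ is absolute. In particular, if $|\varphi|\le B$ everywhere, then $\operatorname{Var}\varphi=O\big(L^2/d_0+B^2\,\mathbb P(V\notin\mathcal A)\big)$.*

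**Lemma 2.2.** *Let $p$ be a polynomial with $|p(\lambda)|\le B$ for all complex $|\lambda|\le2$. Let $t\ge1$ be an integer and $\gamma=1/(4t^2)$. Then*
$$|p(1)|\le2\max_{0\le\lambda\le1-\gamma}|p(\lambda)|+3B2^{-t}.$$

*Proof.* By Cauchy's estimate, the Taylor polynomial $p_t$ of degree $t$ is within $B2^{-t}$ of $p$ on $[0,1]$. Markov's inequality for polynomials gives $\max_{[0,1]}|p_t'|\le2t^2\max_{[0,1]}|p_t|$. Hence $\max_{[0,1]}|p_t|\le2\max_{[0,1-\gamma]}|p_t|$, and the claim follows. ∎

## 3. Convergence rate analysis for $s$-bit methods

### 3.1. Upper bounds

Suppose each component holds one real number and the sum is known to lie in $[-a,a]$. Adding rounded values modulo $4a$ determines the sum to accuracy $\delta\le a$ with $O(\log(2am/\delta))$ bits of state, however large the individual numbers are. This allows two familiar methods to be implemented in our model.

**Proposition 3.1.** *For $s\ge n$ and $\varepsilon\le1/4$,*
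$$k^*=O\Big(\log^2(nm\kappa)\,\min\Big\{\sqrt\kappa\log\frac1\varepsilon,\ \frac{n^2}s+\log\frac1\varepsilon\Big\}\Big).$$

*Proof.* If $\|\hat x-x^*\|\le\Delta$, the functions $f_i(\hat x+\Delta x)/\Delta^2$ again satisfy (1.2). It therefore suffices to reduce the distance from $1$ to $1/4$ and to repeat this $O(\log(1/\varepsilon))$ times.

For the first bound, use the heavy-ball method [17] from the origin, with unit stepsize and momentum $\beta=(1-\kappa^{-1/2})^2$. For each eigenvalue of $P$, both characteristic roots have modulus $\sqrt\beta$. With gradient errors of norm at most $\delta$, the distance after $t$ steps is therefore at most $(2t+1)\beta^{t/2}+\kappa\delta$. Take $\delta=1/(8\kappa)$ and $t=O(\sqrt\kappa\log(2\kappa))$. The gradients have norm $O(\sqrt\kappa)$, so each takes $O(\log(nm\kappa))$ cycles to compute.

For the second bound, first compute $\hat P$ with $\|\hat P-P\|\le1/(16\kappa)$. This is done once and takes $O((1+n^2/s)\log(nm\kappa))$ cycles. Since $\|\hat P^{-1}\|\le2\kappa$, a Newton step using $\hat P$ and a gradient of accuracy $1/(16\kappa)$ reduces the distance to $1/4$. ∎

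### 3.2. Lower bounds

The hard instance uses the parameters
$$\Lambda=\lceil\log n\rceil,\qquad m=\Lambda^{12},\qquad d=\Big\lfloor\frac n{2m}\Big\rfloor,\qquad N=md,\qquad r=\Big\lfloor\frac d{m^5}\Big\rfloor. \tag{3.1}$$
Write $\mathbb C^N=\mathcal H_1\oplus\dots\oplus\mathcal H_m$, where each *layer* $\mathcal H_j$ is a copy of $\mathbb C^d$ and indices are taken modulo $m$. The part of $x$ in $\mathcal H_j$ is denoted by $x_j$.

Let $U_j:\mathcal H_j\to\mathcal H_{j+1}$ be independent Haar unitary maps, extended by zero to the other layers. Then $U=\sum_jU_j$ is unitary. Fix a unit vector $b\in\mathcal H_1$ and a number $K\in[m^9,d]$, and set
$$\rho=1-1/K,\qquad R=\rho(I-bb^*),\qquad f_j(x)=\tfrac12\|x_{j+1}-RU_jx_j-b_{j+1}\|^2. \tag{3.2}$$
These are convex quadratics on $\mathbb R^{2N}$ with Hessians of norm at most $2$. Their sum is $\frac12\|(I-RU)x-b\|^2$, which is $K^{-2}$-strongly convex, and
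$$x^*=(I-RU)^{-1}b.$$
Since $b$ is orthogonal to the range of $R$, we have $\|x^*\|^2\le1+\rho^2\|x^*\|^2$. Hence $\|x^*\|^2\le K$.

The following theorem is proved in Section 4.

**Theorem 3.2.** *Let $s\ge n$, and let an $s$-bit method make $T\le r^2/(4s)$ visits to the components (3.2). With probability at least $4/5$, its output satisfies*
$$\|\hat x-x^*\|\ge m^{-2}\exp(-m^{20}T/K).$$

The permitted number $r^2/4$ of transmitted bits is $n^2$ up to logarithmic factors, and it does not depend on $K$ or $T$. This is what gives the full tradeoff.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for all $m,\kappa\ge(\log n)^C$, $s\ge n$ and $0<\varepsilon\le1/4$,*
$$k^*\ge(\log n)^{-C}\min\Big\{\sqrt\kappa\log\frac1\varepsilon,\ \frac{n^2}s\Big\}.$$
*If also $s\le n^2$ and $\varepsilon\ge4^{-n^2/s}$, then (1.3) holds.*

*Proof.* We may add zero components to an instance, since the states written at those components are determined by the earlier states and the seed. It therefore suffices to treat $m$ as in (3.1).

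Let $K=\min\{\sqrt{\kappa/(2m)},d\}$, which is at least $m^9$ if $C$ is large. Add to $f_1$ half the squared norm of the remaining $n-2N$ coordinates. The functions $f_j(\sqrt Kx)/(2mK)$ then satisfy (1.2).

Suppose first that $\varepsilon\le n^{-2}$ and that a method succeeds in $k$ cycles. If $km>r^2/(4s)$, then $k\ge n^2/(sm^{14})$. Otherwise Theorem 3.2 applies with $T=km$. Since $2/3+4/5>1$, it gives
$$\sqrt K\,\varepsilon\ge m^{-2}\exp(-m^{21}k/K).$$
As $m^2\sqrt K\le n\le\varepsilon^{-1/2}$, we obtain $k\ge K\log(1/\varepsilon)/(2m^{21})$. Using $d\ge n^2/(3ms)$, we find in every case that
$$k\ge m^{-23}\min\{\sqrt\kappa\log(1/\varepsilon),\,n^2/s\}.$$

Now suppose that $n^{-2}<\varepsilon\le1/4$. Run the method independently $O(\log n)$ times. With probability at least $1-1/n$, more than half of the outputs are within $1/4$ of $x^*$. In that event some output is within $1/2$ of more than half of the outputs, and any such output is within $3/4$ of $x^*$. Recenter, rescale and repeat $O(\log n)$ times. This achieves accuracy $n^{-2}$ in $O(k\log^2n)$ cycles, so the first case gives the claimed bound.

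The last assertion follows from Proposition 3.1. ∎

**Corollary 3.4.** *Fix $\delta>0$, and let $\kappa=n^\delta$ and $m\ge(\log n)^C$. A method that reaches accuracy $1/4$ in $\kappa^{1/2-\Omega(1)}$ cycles, with $s\ge n$, must transmit at least $n^2/\operatorname{polylog}(n)$ bits in total. If it uses only $\operatorname{polylog}(n)$ cycles, its state must have at least $n^2/\operatorname{polylog}(n)$ bits.*

In particular, a guarantee $\|\hat x-x^*\|=O(1/k)$ that holds uniformly in $\kappa$ requires essentially the memory of IN.

**Remark 3.5.** The instance (3.2) is a nonsingular square linear system whose rows are grouped into components. The lower bound therefore also applies to algorithms that make repeated passes over the rows of a linear system using $s$ bits of memory. Moreover, all components are minimized at $x^*$, so the gradient errors that limit IG in [10] play no role.

## 4. Analysis of the hard instance

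The series $x^*=\sum_{t\ge0}(RU)^tb$ describes a wave that circulates through the layers. If $U$ is known on a subspace, the wave can be followed until it leaves that subspace. We will show that the part which leaves, denoted by $y$, shrinks slowly.

We do not estimate $y$ directly. Instead we follow the true wave through $m-2$ further unknown steps, not counting steps through the component being visited, and measure the energy that remains. This quantity does not change during the visit. The main task is to show that it changes little when we switch to another component.

We fix the seed, so that the method is deterministic, and put
$$\eta=\frac1{100m^2},\qquad h=10\Lambda.$$

### 4.1. Regular histories

Let $i_\tau$ be the component read at visit $\tau$. For the purposes of the analysis, we disclose further information about $U_{i_\tau}$ after that visit, including its exact values on certain vectors. The method ignores this information. The *history* $\sigma_\tau$ consists of the states and disclosures up to and including visit $\tau$. A quantity is *known* if the history determines it.

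Let $\mathcal S_j\subset\mathcal H_j$ be the span of the vectors on which $U_j$ has been disclosed, and let $\Pi$ project onto $\bigoplus_j\mathcal S_j$. Define
$$Q=I-\Pi,\qquad A=U\Pi,\qquad Q'=I-AA^*,\qquad W_j=U_jQ,\qquad W=\sum_jW_j.$$
The operator $A$ is known, and $W$ maps the range of $Q$ unitarily onto the range of $Q'$. In known orthonormal bases, $W_j$ is represented by a unitary matrix $V_j$ of size $d_j=d-\dim\mathcal S_j$. Let $\nu_j$ be the law of $W_j$ under which $V_j$ is Haar distributed.

A history is *regular* if $\operatorname{rank}\Pi\le r$ and, conditionally on it, the $W_j$ are independent with laws $\mu_j$ satisfying
$$\mu_j\le e^{r^2}\nu_j,\qquad\mu_j\big(|\langle u,W_jv\rangle|>\eta/2\big)\le e^{-100r}\quad\text{for all unit }u,v. \tag{4.1}$$
When $\operatorname{rank}\Pi\le r$, the formula for a cap on a complex sphere gives
$$\nu_j\big(|\langle u,W_jv\rangle|>\eta/2\big)\le(1-\eta^2/4)^{d_j-1}\le e^{-103r}. \tag{4.2}$$
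In particular, the empty history $\sigma_0$ is regular. The next lemma is proved in Appendix A.

**Lemma 4.1.** *Under the assumptions of Theorem 3.2, the disclosures can be chosen so that $\sigma_0,\dots,\sigma_T$ are all regular with probability at least $1-2n^{-10}$. At visit $\tau$, only the subspace $\mathcal S_{i_\tau}$ changes.*

For a regular history and fixed projections $E,E'$ of rank at most $9r$, we have
$$\mathbb P\big(\|E'W_jE\|>\eta\big)\le9^{36r}e^{-100r}\le e^{-20r} \tag{4.3}$$
under both $\mu_j$ and $\nu_j$. This follows from a union bound over $1/4$-nets of the two unit spheres, each of size at most $9^{18r}$.

### 4.2. Propagation through the known part

For any history, define the known quantities
$$G=(I-RA)^{-1},\qquad y=QGb,\qquad\Theta=QGRQ',$$
$$M=Q'-\Theta^*\Theta,\qquad\omega=\operatorname{tr}(G+G^*-I).$$
The operator $\Theta$ carries a wave from one unknown step to the next, and $M$ measures the energy lost on the way. Note that $\|G\|\le K$.

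**Lemma 4.2.** *The following hold.*

*(i) $\|y\|\le1$ and $\|\Theta\|\le\rho$.*

*(ii) $\|QG\|_F^2\le\omega$ and $\|GRQ'\|_F^2\le\omega$.*

*(iii) $0\preceq M\preceq I$ and $\operatorname{tr}M\le1+3\omega/K$.*

*Proof.* (i) If $x=Gb$, then $x=b+RAx$, so $\|x\|^2\le1+\|\Pi x\|^2$. Thus $\|y\|\le1$. Next let $v=Q'v$, $x=GRv$ and $w=Ax+v$. Then
$$x=Rw,\qquad\|w\|^2=\|\Pi x\|^2+\|v\|^2,$$
which gives $\|\Theta v\|=\|Qx\|\le\rho\|v\|$.

(ii) With $D=RA$, we have
$$G+G^*-I=G^*(I-D^*D)G=G(I-DD^*)G^*.$$
Also $I-D^*D\succeq Q$ and $I-DD^*\succeq RQ'R$. Taking traces proves (ii).

(iii) The first claim follows from (i). With $v,x,w$ as above,
$$\langle v,Mv\rangle=\|w\|^2-\|x\|^2=(\rho^{-2}-1)\|GRv\|^2+|\langle b,w\rangle|^2.$$
The last term is a quadratic form in $v$ of rank at most one and is dominated by $M$, so its trace is at most $1$. Now use (ii) and $\rho^{-2}-1\le3/K$. ∎

**Lemma 4.3.** *Given a regular history and a known vector $\hat x$, we have $\|\hat x-x^*\|\ge\|y\|/m$ with probability at least $1-e^{-20r}$.*

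*Proof.* Let $\Delta=\|\hat x-x^*\|$. The equation for $x^*$ gives $Qx^*=y+\Theta Wx^*$. Hence
$$\|y\|\le2\|Qx^*\|\le2\|Q\hat x\|+2\Delta.$$
We may assume $Q\hat x\ne0$. Choose $j$ with $a:=\|Q\hat x_j\|\ge\|Q\hat x\|/\sqrt m$, and put $v=Q\hat x_j/a$. Let $\xi$ be the part of the known vector $\hat x-b-RA\hat x$ in layer $j+1$. Then $\|\xi-aRW_jv\|\le2\Delta$.

If $E$ projects onto the span of $b$ and $\xi$, it follows that $\rho a\|(I-E)W_jv\|\le2\Delta$. By (4.3), $\|EW_jv\|\le\eta$ with the stated probability. In that event $a\le3\Delta$, so $\|y\|\le(6\sqrt m+2)\Delta\le m\Delta$. ∎

### 4.3. The look-ahead energy

For a function $\phi(z)$ analytic near the closed unit disk, let $[\phi]$ be the sum of its Taylor coefficients of orders $0,\dots,m-2$. For each component $i$, put
$$\mathcal W_i(z)=W_i+z\sum_{j\ne i}W_j,\qquad\mathcal U_i(z)=A+\mathcal W_i(z).$$
Both are contractions for $|z|\le1$. Define
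$$F_i=\big[(I-R\,\mathcal U_i)^{-1}\big],\qquad e_i=\|F_ib\|^2-\big\|\big[\mathcal U_i(I-R\,\mathcal U_i)^{-1}\big]b\big\|^2.$$
Since $\mathcal U_i(z)=U_i+\sum_{j\ne i}U_j(\Pi+zQ)$, we have the key property
$$F_i\text{ and }e_i\text{ do not depend on }\mathcal S_i. \tag{4.4}$$

Let $X_i=[\mathcal W_i(I-\Theta\mathcal W_i)^{-1}]$. Cauchy's estimate gives $\|F_i\|,\|X_i\|\le mK$, and the resolvent identity gives
$$F_i=G+GRX_iG. \tag{4.5}$$
The two vectors in the definition of $e_i$ are $x=Gb+GRX_iy$ and $Ax+X_iy$. Therefore $e_i=\|y+\Theta X_iy\|^2-\|X_iy\|^2$. Put $\hat y=y/\|y\|$, with $\hat y=0$ if $y=0$. Then
$$e_i=\|y\|^2(1+\psi_i),\qquad\psi_i=\Psi(X_i\hat y),\qquad\Psi(v)=2\operatorname{Re}\langle\Theta^*\hat y,v\rangle-\langle v,Mv\rangle. \tag{4.6}$$

For the rest of this subsection and the next, fix a regular history. The operators
$$\Theta_1=Q(G-I)RQ',\qquad B=Q(G^2-I)RQ'$$
have rank at most $r$, because $G-I=RAG$. Also $\|\Theta_1\|\le2$. Since $\Theta-\rho Q'$ has rank at most $2r+1$, we can write
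$$M=(1-\rho^2)Q'+M_1,\qquad0\preceq M_1\preceq I,\qquad\operatorname{rank}M_1\le4r+2.$$
Let $E$ project onto the span of $y$, $\Theta^*y$ and the ranges of $\Theta_1,\Theta_1^*,B,B^*,M_1$. It is known and has rank at most $9r$.

By the Neumann series, $X_i$ is the sum of the products $W_{j_t}\Theta\cdots\Theta W_{j_1}$ in which at most $m-2$ indices differ from $i$. Substitute $\Theta=QRQ'+\Theta_1$. As $R$ preserves layers, $W_{j'}RW_j=0$ unless $j'=j+1$. Call
$$Y=W_{a+t-1}R\cdots RW_{a+1}RW_a,\qquad1\le t\le m-1,$$
a *run* of length $t$. There are fewer than $m^2$ runs. Longer products of this form contain at least $m-1$ indices different from $i$, so they do not occur. Thus $X_i$ is the sum of those *words*
$$Y_\ell\,\Theta_1Y_{\ell-1}\Theta_1\cdots\Theta_1Y_1,\qquad\ell\ge1, \tag{4.7}$$
that contain at most $m-2$ factors $W_j$ with $j\ne i$.

Call $(W_1,\dots,W_m)$ *good* if $\|EYE\|\le\eta$ for every run $Y$. Suppose the $W_j$ are independent and each has law $\mu_j$ or $\nu_j$. Then
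$$\mathbb P(\text{not good})\le m^2e^{-20r}\le e^{-2r}. \tag{4.8}$$
Indeed, the leftmost factor of a run is independent of its other factors. Their product is a contraction that maps the range of $E$ into a subspace of dimension at most $9r$, so (4.3) applies conditionally on them.

**Lemma 4.4.** *On the good set, the sum of all words (4.7) converges absolutely, and the following hold.*

*(i) The words with more than $h$ runs have total norm at most $n^{-38}$.*

*(ii) Every sum $X$ of distinct words satisfies*
$$\|X\|\le4m^4,\qquad\|EXE\|\le\tfrac1{50},\qquad\|MX\hat y\|\le1,\qquad|\Psi(X\hat y)|\le\tfrac1{10}.$$

*(iii) $X_i$ is $20m^7$-Lipschitz, from the metric of Lemma 2.1 to the spectral norm.*

*(iv) $\omega\le3\operatorname{Re}\operatorname{tr}F_i+12m^4N$.*

*Proof.* There are at most $m^{2\ell}$ words with $\ell$ runs. Since $\Theta_1=E\Theta_1E$, each has norm at most $2^{\ell-1}\eta^{\max(\ell-2,0)}$. Their total norm is therefore at most $m^2$ for $\ell=1$, and at most $2m^4\,50^{2-\ell}$ for $\ell\ge2$. This proves convergence, (i) and the first bound in (ii).

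After multiplication by $E$ on both sides, a word has norm at most $2^{\ell-1}\eta^\ell$. Summing gives $\|EXE\|\le1/50$. The decomposition of $M$ now yields
$$\|MX\hat y\|\le\frac{8m^4}K+\frac1{50},\qquad|\Psi(X\hat y)|\le\frac2{50}+\frac1{50^2}+\frac{32m^8}K.$$
As $K\ge m^9$, this proves (ii).

For two good points at distance $\delta$, each run changes by at most $m\delta$. Changing one run at a time shows that a word changes by at most $\ell m\delta\,2^{\ell-1}\eta^{\max(\ell-3,0)}$. Summing over the words proves (iii).

Finally, (4.5) gives
$$\operatorname{tr}F_i=\operatorname{tr}G+\operatorname{tr}(X_iQRQ')+\operatorname{tr}(X_iB).$$
The first term has real part $(\omega+N)/2$, and the second has modulus at most $4m^4N$. By Lemma 4.2(ii), the operator $B=(QG)(GRQ')-QRQ'$ has trace norm at most $\omega+N$. Since $B=EBE$, the third term has modulus at most $(\omega+N)/50$. This proves (iv). ∎

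### 4.4. Switching between components

For $0\le\lambda\le1$, let $\mathbb E_\lambda$ denote expectation under
$$\bigotimes_{j=1}^m\big(\lambda\mu_j+(1-\lambda)\nu_j\big).$$
Thus $\mathbb E_1$ is the true conditional expectation given the history. For $\lambda<1$, a random set of the unknown matrices is replaced by fresh Haar matrices. The next lemma, proved in Appendix B, transfers estimates from these modified laws to the true one.

**Lemma 4.5.** *Let $\Phi$ be a linear combination of monomials, with coefficients of total modulus $\exp(O(\Lambda^3))$. Suppose each monomial has at most $\Lambda^3$ factors, and each factor is an entry of some $W_{a'}W_{a'-1}\cdots W_a$ with $1\le a\le a'\le m$, or the conjugate of such an entry. Then, with $\gamma=1/(4\Lambda^8)$,*
$$|\mathbb E_1\Phi|\le2\max_{0\le\lambda\le1-\gamma}|\mathbb E_\lambda\Phi|+n^{-20}.$$

Fix a function $g\in C^2(\mathbb R)$ such that $g,g',g''$ are bounded and $g(u)=\log(1+u)$ for $|u|\le1/2$.

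**Lemma 4.6.** *For a regular history and any components $i,i'$,*
$$\big|\mathbb E_1(\operatorname{tr}F_i-\operatorname{tr}F_{i'})\big|=O(n^{-20}), \tag{4.9}$$
$$\big|\mathbb E_1\big(g(\psi_i)-g(\psi_{i'})\big)\big|=O\Big(\frac{m^{14}}d\Big(1+\frac\omega K\Big)\Big). \tag{4.10}$$

*Proof.* We first prove both bounds for $\mathbb E_\lambda$ with $\lambda\le1-\gamma$, and then extrapolate.

*Step 1 (Comparing the means).* Let $J$ be the random set of indices whose matrices are drawn from $\nu_j$. Condition on $J$ and on $(W_j)_{j\notin J}$. By (4.8) and Markov's inequality, outside an event of probability at most $me^{-\Lambda^2/4}+e^{-r}$ the following two statements hold:

- every $\Lambda^{10}$ cyclically consecutive indices include a member of $J$;
- the conditional probability of the good set is at least $1-e^{-r}$.

The exceptional event contributes $O(n^{-20})$ to both expectations, since $g$ is bounded and $|\operatorname{tr}F_i|\le n^3$. We assume both statements and write $\mathbb E$ for the remaining expectation.

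The law of $(W_j)_{j\in J}$ is invariant under multiplication by a common scalar $\zeta$ with $|\zeta|=1$. After this multiplication, $X_i$ is an analytic function of $\zeta$ near the closed unit disk. Consequently $X_i^\circ:=\mathbb EX_i$ is obtained by setting $W_j=0$ for all $j\in J$. It is the sum of the words of $X_i$ that avoid $J$. Lemma 4.4 applies to this sum, because the fixed matrices extend to a good point.

A word that avoids $J$ and has at most $h$ runs contains at most $h\Lambda^{10}\le m-2$ factors $W_j$. It therefore occurs in both $X_i$ and $X_{i'}$. By Lemma 4.4(i),
$$\|X_i^\circ-X_{i'}^\circ\|\le2n^{-38}. \tag{4.11}$$
Together with (4.5), this proves (4.9) for $\mathbb E_\lambda$.

*Step 2 (Bounding the fluctuation).* Put $v^\circ=X_i^\circ\hat y$ and $\tilde v=X_i\hat y-v^\circ$. Lemmas 2.1 and 4.4(iii), applied to real and imaginary parts, give
$$\mathbb E|\langle u,\tilde v\rangle|^2=O(m^{14}/d)\qquad\text{for every unit vector }u. \tag{4.12}$$
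By (4.6),
$$\psi_i=\Psi(v^\circ)+\alpha-\beta,\qquad\alpha=2\operatorname{Re}\langle\Theta^*\hat y-Mv^\circ,\tilde v\rangle,\qquad\beta=\langle\tilde v,M\tilde v\rangle\ge0.$$
Here $\mathbb E\alpha=0$ and $\|\Theta^*\hat y-Mv^\circ\|\le2$. Hence (4.12) gives $\mathbb E\alpha^2=O(m^{14}/d)$ and $\mathbb E\beta=O(m^{14}\operatorname{tr}M/d)$. Taylor's formula and Lemma 4.2(iii) yield
$$\big|\mathbb Eg(\psi_i)-g(\Psi(v^\circ))\big|=O(\mathbb E\alpha^2+\mathbb E\beta)=O\Big(\frac{m^{14}}d\Big(1+\frac\omega K\Big)\Big).$$
The same holds for $i'$. By (4.11), the two values of $g(\Psi(v^\circ))$ differ by $O(n^{-37})$. This proves (4.10) for $\mathbb E_\lambda$.

*Step 3 (Extrapolating).* In each of the two differences, replace $X_i$ and $X_{i'}$ by their words with at most $h$ runs. In the second difference, also replace $g$ by the Taylor polynomial of $\log(1+u)$ of degree $h$. Call the result $\Phi$. By Lemma 4.4, it is within $O(n^{-20})$ of the original difference on the good set.

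The operator $R$ acts as the scalar $\rho$ on every layer except $\mathcal H_1$. Cutting a run at $\mathcal H_1$ therefore splits it into at most two products of the kind allowed in Lemma 4.5. On expanding the matrix products, each monomial of $\Phi$ has at most $4h^2\le\Lambda^3$ factors. The coefficients have total modulus $n^{O(h^2)}=\exp(O(\Lambda^3))$.

In particular, $|\Phi|\le\exp(O(\Lambda^3))$ everywhere. By (4.8), the expectations of $\Phi$ and of the original difference agree up to $O(n^{-20})$ for every $\lambda\in[0,1]$. Lemma 4.5 completes the proof. ∎

### 4.5. Proof of Theorem 3.2

We may assume $T\ge1$. Write $y_\tau$, $\omega_\tau$ and $\psi_{i,\tau}$ for the quantities associated with $\sigma_\tau$. By (4.4), $F_{i_\tau}$ and $e_{i_\tau}$ have the same values in $\sigma_{\tau-1}$ as in $\sigma_\tau$. Denote these values by $F^{(\tau)}$ and $e^{(\tau)}$. Note that $i_{\tau+1}$ is determined by $\sigma_\tau$, and that $T\le n$.

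*Step 1 (Bounding $\omega_\tau$).* In the empty history, $G=I$, and $\mathbb EX_i=0$ by phase invariance. Thus $\mathbb E\operatorname{tr}F^{(1)}=N$. Apply (4.9) conditionally on each regular history, and use $|\operatorname{tr}F_i|\le n^3$ and Lemma 4.1 on the other histories. This gives
$$\mathbb E\operatorname{tr}F^{(\tau)}=N+O(n^{-6}),\qquad1\le\tau\le T.$$
Lemma 4.4(iv) and (4.8) now imply
$$\mathbb E\big[\omega_\tau\mathbf 1\{\sigma_\tau\text{ is regular}\}\big]=O(m^4N). \tag{4.13}$$

*Step 2 (Summing the drift).* Define
$$Z=\sum_{\tau=1}^{T-1}\big(g(\psi_{i_\tau,\tau})-g(\psi_{i_{\tau+1},\tau})\big).$$
We always have $|Z|=O(T)$. Since $N=md$ and $K\le d$, the bounds (4.10) and (4.13) give
$$\mathbb EZ=O(1+m^{19}T/K).$$

Let $\mathcal E$ be the event that every history is regular and that the true matrices are good for each history. Its probability is at least $1-3n^{-10}$. On $\mathcal E$, all $|\psi_{i,\tau}|$ are at most $1/10$, and
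$$e^{(\tau)}=\|y_{\tau-1}\|^2(1+\psi_{i_\tau,\tau-1})=\|y_\tau\|^2(1+\psi_{i_\tau,\tau}).$$
As $y_0=b$, induction shows that no $y_\tau$ vanishes on $\mathcal E$. The sum defining $Z$ then telescopes:
$$Z=\log\frac{e^{(1)}}{e^{(T)}}=2\log\frac1{\|y_T\|}+O(1).$$
Therefore $\mathbb E[\mathbf 1_{\mathcal E}\log(1/\|y_T\|)]=O(1+m^{19}T/K)$.

*Step 3 (Deriving the rate).* The logarithm is nonnegative by Lemma 4.2(i). By Markov's inequality, with probability at least $9/10-3n^{-10}$, the event $\mathcal E$ holds and
$$\|y_T\|\ge\exp\big(-O(1+m^{19}T/K)\big).$$
The output $\hat x$ is determined by $\sigma_T$, so Lemma 4.3 applies. For large $n$, it gives $\|\hat x-x^*\|\ge m^{-2}\exp(-m^{20}T/K)$ with probability at least $4/5$. ∎

## 5. Conclusion

We determined the number of cycles needed by incremental methods on quadratic sums, up to polylogarithmic factors, for every state size between a vector and a matrix. The accelerated gradient rate cannot be substantially improved until nearly $n^2$ bits have been transmitted. The lower bound also applies to every larger class of smooth strongly convex sums, including the class studied in [10].

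The result has three limitations. The exponent $C$ given by our proof is a few hundred, so the bound is asymptotic. The proof needs polylogarithmically many components and does not cover $m=2$. Finally, the lower bound applies to both memory and communication, but our method attaining $n^2/s$ retains earlier states. We have therefore shown that branch to be tight when $s$ measures the information passed between components.

## Appendix A. Proof of Lemma 4.1

Every published item will be a function of the preceding history and a single matrix $U_j$. It will either take finitely many values or be of the form $U_jv$ for a known unit vector $v\in\mathcal H_j\ominus\mathcal S_j$. By induction, the conditional law of the matrices is
$$\bigotimes_j\mu_j,\qquad\mu_j=\nu_j(\,\cdot\mid\Omega_j),$$
where $\Omega_j$ is the set of values consistent with the finite-valued items. For an item $U_jv$, this uses the disintegration of Haar measure: the image of $v$ is uniform on the unit sphere of the unknown output space, and the remaining block is conditionally Haar.

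*Step 1 (The disclosures).* Suppose the method has just visited component $i$. Call a pair of unit vectors $(u,v)$, with $v\in\mathcal H_i\ominus\mathcal S_i$, a *hit* if $|\langle u,U_iv\rangle|>\eta/2$.

We perform the following *scan*. Build a known list by repeatedly appending a pair whose probability of being a hit exceeds $e^{-100r}$, under $\mu_i$ conditioned on all earlier pairs being misses. Stop when no such pair exists, when the conditioning event has probability zero, or when the list has $\lceil e^{101r}\rceil$ entries. The pairs can be chosen measurably from a countable dense set, because the probability of a hit is lower semicontinuous in $(u,v)$.

Publish the index of the first hit, or the fact that there is none. If the first hit is $(u,v)$, disclose $U_iv$, add $v$ to $\mathcal S_i$ and scan again. If there is no hit, the visit ends. We abandon the procedure permanently if $r$ vectors have been disclosed in total.

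A list of full length has no hit with probability at most $\exp(-e^r)$. There are at most $r+T$ scans, so with probability at least $1-n^{-10}$ this never happens. If a shorter list has no hit, the new law $\mu_i$ almost surely satisfies the second condition in (4.1) for unit $v\in\mathcal H_i\ominus\mathcal S_i$. By projection and normalization, it satisfies the condition for all unit $v$. The laws of the other matrices are unchanged.

*Step 2 (Counting the disclosures).* Let $\Gamma=\prod_j\nu_j(\Omega_j)^{-1}\ge1$. Publishing an item with at most $a$ possible values multiplies $\Gamma$ by the reciprocal of the conditional probability of the observed value. This factor has conditional mean at most $a$. We have $a\le2^s$ for a state and $a\le e^{102r}$ for the result of a scan.

Now consider the disclosure of $w=U_iv$ after a hit. Let $\nu_i^w$ be $\nu_i$ conditioned on this value. The density of $w$ relative to the uniform law on its sphere is $\nu_i^w(\Omega_i)/\nu_i(\Omega_i)$, and $\Gamma$ is multiplied by the reciprocal of this density. The density vanishes outside the cap $|\langle u,w\rangle|>\eta/2$. By (4.2), the factor has conditional mean at most $e^{-103r}$.

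Let $t_1,t_2,t_3$ count the states, scans and disclosed vectors so far. We have shown that
$$\Gamma\,2^{-st_1}e^{-102rt_2}e^{103rt_3}$$
is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays below $n^{10}$ with probability at least $1-n^{-10}$. Since $t_2\le t_3+T$, in that event we have at all times
$$\log\Gamma+rt_3\le sT\log2+102rT+10\log n\le r^2/2.$$
The last inequality uses $sT\le r^2/4$ and $T\le r^2/(4n)=o(r)$.

Thus $t_3\le r/2$, and the procedure is never abandoned. Also $\nu_j(\Omega_j)\ge1/\Gamma\ge e^{-r^2}$ for every $j$, which is the first condition in (4.1). ∎

## Appendix B. Proof of Lemma 4.5

*Step 1 (Tensor moments).* Fix $j$, and regard $\mu=\mu_j$ and $\nu=\nu_j$ as laws of the unitary matrix $V=V_j$. Let $\pi(V)$ be a tensor product of $t$ factors, $1\le t\le\Lambda^3$, each equal to $V$ or $\overline V$. We claim that
$$\|\mathbb E_\mu\pi(V)-\mathbb E_\nu\pi(V)\|\le\tfrac12. \tag{B.1}$$

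Fix unit tensors $\chi,\chi'$ and put $\varphi(V)=\operatorname{Re}\langle\chi',\pi(V)\chi\rangle$. For each factor, take the partial trace of $\chi\chi^*$ over the other factors. This matrix has trace one, so at most $r/t$ of its eigenvalues exceed $t/r$. Let $E$ project onto the span of the corresponding eigenvectors from all factors, conjugating those from factors $\overline V$. Define $E'$ in the same way from $\chi'$. Both projections have rank at most $r$.

By construction, for any matrix $D$, applying $D(I-E)$ to one factor of $\chi$ gives a tensor of norm at most $\sqrt{t/r}\,\|D\|_F$. In a factor $\overline V$, the conjugate matrix is applied. The same bound holds for $E'$ and $\chi'$.

Put $\tilde V=V-E'VE$ and $\mathcal A=\{V:\|E'VE\|\le\eta\}$. By (4.3), $\mathcal A$ has probability $1-o(1)$ under both laws. On $\mathcal A$,
$$|\varphi(V)-\varphi(\tilde V)|\le(1+\eta)^t-1=o(1).$$
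If $V,V'\in\mathcal A$ and $D=V-V'$, then
$$\tilde V-\tilde V'=D(I-E)+(I-E')DE.$$
Change one tensor factor at a time, letting the first summand act on $\chi$ and the adjoint of the second on $\chi'$. This shows that $V\mapsto\varphi(\tilde V)$ is Lipschitz on $\mathcal A$ with constant at most
$$2t(1+\eta)^t\sqrt{t/r}\le3\sqrt{m/r}.$$

By Lemma 2.1, there are a number $a$ and an absolute constant $c_1>0$ such that
$$\nu\big(V\in\mathcal A,\ |\varphi(\tilde V)-a|>1/10\big)\le2\exp(-c_1dr/m).$$
Since $\mu\le e^{r^2}\nu$ and $d/m\ge m^4r$, this event has probability $o(1)$ under $\mu$ as well. Thus, under both laws, $\varphi(V)$ is within $1/10+o(1)$ of $a$ with probability $1-o(1)$. As $|\varphi|\le1$, its two expectations differ by at most $1/5+o(1)$. The estimates are uniform in $\chi,\chi'$, which proves (B.1).

*Step 2 (Complex values of $\lambda$).* The map $\pi$ is a unitary representation. Hence $H=\mathbb E_\nu\pi(V)$ is the projection onto its invariant vectors, and $\pi(V)H=H\pi(V)=H$. The difference $D=\mathbb E_\mu\pi(V)-H$ therefore satisfies $DH=HD=0$. By (B.1),
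$$\|H+\lambda D\|\le1\qquad\text{for all complex }|\lambda|\le2. \tag{B.2}$$

Identify every layer with $\mathbb C^d$. A monomial of $\Phi$ is then one entry of a product $C_mC_{m-1}\cdots C_1$. Here $C_j$ is a tensor product with one factor for each factor of the monomial, equal to $W_j$, $\overline{W_j}$ or the identity. Up to known isometries, $C_j$ is $\pi(V_j)\otimes I$ for a representation as in Step 1, or is the identity.

By independence, the expectation of the monomial is an entry of $(\mathbb E_\lambda C_m)\cdots(\mathbb E_\lambda C_1)$. This is a polynomial in $\lambda$, and by (B.2) it has modulus at most $1$ for $|\lambda|\le2$. Hence $p(\lambda)=\mathbb E_\lambda\Phi$ is bounded by $\exp(O(\Lambda^3))$ on that disk. Lemma 2.2 with $t=\Lambda^4$ completes the proof. ∎
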